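# Large Rotations of Two-level Quantum Ensembles: Logarithmic Transverse Pulse Area Is Optimal for Quadratic Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Cheng steer a driftless two-level ensemble to a rotation profile $\exp(-i\lambda f(\omega)\sigma_y)$ using a carrier and a weak transverse field. The area of the transverse field grows linearly with $\lambda$. We study how far it can be reduced on a compact interval of positive $\omega$, without charging for the carrier. For quadratic $f$ we construct controls of area $O(\log\lambda)$, independently of the accuracy, and of duration $O(\lambda)$ at fixed accuracy. Neither order can be improved for any non-affine $f\in C^2$. With unrestricted duration, area $(\log\lambda)^{1+o(1)}$ suffices for each polynomial and $O(\log^3\lambda)$ for each analytic profile. On the unit ball of $C^s$, $s>1/2$, the least area has worst-case order exactly $(\lambda^{1/s}/\log\lambda)^{1/2}$.

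## 1. INTRODUCTION

This paper concerns the cost of steering the driftless ensemble

$$
i\dot X(\omega,t)=\omega\bigl(u(t)\sigma_x+v(t)\sigma_y\bigr)X(\omega,t),\qquad X(\omega,0)=\mathbb I, \tag{1}
$$

where $\omega\in I=[a,b]$, $0<a<b$, and the controls $u,v:[0,T]\to[-1,1]$ are measurable. The targets are the maps $\omega\mapsto R(\phi(\omega))$, where $R(\phi)=\exp(-i\phi\sigma_y)$.

Controllability of (1) is due to Li and Khaneja [2], and Fourier designs appear in [3]. Liang and Cheng [1] give an explicit convergent design for smooth $\phi$. Their carrier $u$ alternates between $\pm1$, and their transverse field $v$ consists of $2N$ copies of a truncated Fourier transform, each divided by $2N$. As $N$ grows, the amplitude and energy of $v$ tend to zero, but its *area* $\int_0^T|v|\,dt$ does not change. For $\phi=\lambda f$, this area is proportional to $\lambda$.

We ask how much of that area is necessary. A control *reaches $U$ within $\varepsilon$* if $\sup_{\omega\in I}\|X(\omega,T)-U(\omega)\|\le\varepsilon$ in operator norm. Let $\mathcal A_\varepsilon(\phi)$ be the infimum of the areas of controls, of any duration, that reach $R(\phi)$ within $\varepsilon$, and put

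$$
\mathcal A(\phi)=\sup_{\varepsilon>0}\mathcal A_\varepsilon(\phi).
$$

By time reparametrization, $\mathcal A_\varepsilon$ is also the infimal time when $|v|\le1$ and $u$ is unrestricted. It is thus a speed limit of the kind studied for single systems in [4].

Frequency sweeps and quadratic phases are standard tools of pulse design [5, 6]. The usual adiabatic scaling for a quadratic phase of size $\lambda$ is duration $\lambda$ and amplitude $\lambda^{-1/2}$, hence area $\sqrt\lambda$. In quantum signal processing, the $\ell^1$ norm of the phase factors is controlled for targets with a small absolutely convergent expansion [7], and a nonlinear Plancherel identity controls their $\ell^2$ norm [8]. We know of no earlier design that realizes a non-affine smooth profile with area smaller than every power of $\lambda$.

We prove the following bounds as $\lambda\to\infty$. All upper bounds use controls with $u=\pm1$, as in [1].

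| Non-affine profile $f$ | Lower bound on $\mathcal A_{1/2}(\lambda f)$ | Upper bound on $\mathcal A(\lambda f)$ |
|---|---|---|
| quadratic | $c\log\lambda$ | $C\log\lambda$ |
| polynomial | $c\log\lambda$ | $C^{\log^*\lambda}\log\lambda$ |
| analytic on $I$ | $c\log\lambda$ | $C\log^3\lambda$ |
| worst case in the unit ball of $C^s$, $s>1/2$ | $c(\lambda^{1/s}/\log\lambda)^{1/2}$ | $C(\lambda^{1/s}/\log\lambda)^{1/2}$ |

Here $\log^*\lambda$ is the number of logarithms needed to bring $\lambda$ to at most $1$. In particular, every smooth profile considered in [1] can be reached with area $\lambda^{o(1)}$.

Several ingredients have classical origins. The logarithmic lower bound adapts the Leibenson–Kahane estimate for the Wiener norm of $e^{i\lambda f}$ [9]. The Rudin–Shapiro recursion [10] already shows that a short matrix product can have a large Wiener norm, whereas our task is to obtain a prescribed phase. For quadratic phases we use a vector-valued smoothing of a bracket polynomial, as in [11]. Other borrowed ideas are credited where they occur.

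Section 2 contains the constructions and proofs. Section 3 applies them to examples, including those of [1].

## 2. MAIN RESULTS

Write $e(x)=e^{2\pi ix}$. Positive constants $c,C$ may depend on $I$ and on fixed profiles, cutoffs and smoothness indices, but never on $\lambda$ or $\varepsilon$. When controls are concatenated, their endpoints multiply and their areas, durations and error bounds add.

Set $\theta(t)=\int_0^tu$ and $X=e^{-i\omega\theta\sigma_x}Y$. Then

$$
i\dot Y=\omega v(t)K(\omega\theta(t))Y,\qquad
K(x)=e^{2ix\sigma_x}\sigma_y=\cos(2x)\sigma_y-\sin(2x)\sigma_z. \tag{2}
$$

By Duhamel's formula, the propagator $V$ of a Hermitian Hamiltonian $H(t)$ satisfies

$$
\Bigl\|V-\mathbb I+i\int H\Bigr\|\le\frac12\Bigl(\int\|H\|\Bigr)^2. \tag{3}
$$

### 2.1 Fourier transform

Let $B$ be the Banach algebra of functions $h(x)=\int e^{itx}\,d\mu(t)$, where $\mu$ is a finite complex measure. Put

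$$
\|h\|_B=\int d|\mu|,\qquad \|h\|_{B^1}=\int(1+|t|)\,d|\mu|\in[0,\infty].
$$

The first norm is invariant under invertible affine changes of $x$, and taking real parts does not increase it.

**Lemma 2.1.**

(i) *If $h$ is Lipschitz with compact support, then $\|h\|_B\le C(\|h\|_2+\|h'\|_2)$.*

(ii) *A real $p$-periodic sequence $(c_k)$ is the restriction to $\mathbb Z$ of a real $h$ with $\|h\|_B\le(\sum_{k=0}^{p-1}c_k^2)^{1/2}$.*

(iii) *If $\psi\in C_c^2(\mathbb R)$ and $h\in B$, then $\sum_kh(k)\psi(x-k)$ and $\sum_k(h\psi)(x-k)$ have $B$-norm at most $C_\psi\|h\|_B$.*

*Proof.* Parts (i) and (ii) follow from Plancherel and Cauchy–Schwarz, on $\mathbb R$ and $\mathbb Z/p\mathbb Z$ respectively. For $h=e^{itx}$, Poisson summation bounds both norms in (iii) by $\sup_\xi\sum_n|\hat\psi(\xi+2\pi n)|<\infty$, where $\hat\psi(\xi)=\int\psi(x)e^{-i\xi x}dx$. Integrate against $\mu$. ∎

The next lemma is the design of [1], with its cost recorded and with a choice of axis.

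**Lemma 2.2.** *Let $h\in B$ be real, $\sigma\in\{\sigma_x,\sigma_y,\sigma_z\}$ and $0<\varepsilon\le1$. A control with $u=\pm1$ reaches $\exp(-ih\sigma)$ within $\varepsilon$, with area at most $C(1+\|h\|_B)$ and duration at most $C(1+\|h\|_B)^2(1+\|h\|_{B^1})\varepsilon^{-2}$.*

*Proof.* Fix a real $\chi\in C_c^\infty((0,\infty))$ equal to $1/\omega$ on $I$. Write $\chi h=\int e^{2i\tau\omega}G(\tau)\,d\tau$. Up to scaling, $G$ is the convolution of $\mu$ with a Schwartz function, so

$$
\|G\|_1+\|G\|_\infty\le C\|h\|_B,\qquad \int|\tau G|\le C\|h\|_{B^1}.
$$

The real part of $G$ is even and its imaginary part is odd. Since $(\chi h)(-\omega)=0$ for $\omega\in I$, we obtain

$$
\omega\int w(\tau)K(\omega\tau)\,d\tau=h(\omega)\sigma\qquad(\omega\in I),
$$

with $w=2\operatorname{Re}G$ for $\sigma=\sigma_y$ and $w=2\operatorname{Im}G$ for $\sigma=\sigma_z$.

Let $\theta$ move at unit speed. Send it to $-\tau_0$ with $v=0$, cross $[-\tau_0,\tau_0]$ a total of $N\ge\|w\|_\infty$ times with $v=w(\theta)/N$, and return to zero with $v=0$. The area is at most $\|w\|_1$ and the duration is $2\tau_0(N+1)$. Comparing each crossing with $\exp(-ih\sigma/N)$ by (3) bounds the error by

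$$
\frac{b^2\|w\|_1^2}{N}+b\int_{|\tau|>\tau_0}|w|.
$$

Take $N=\lceil C(1+\|h\|_B)^2/\varepsilon\rceil$ and $\tau_0$ large. If $\|h\|_{B^1}<\infty$, then $\tau_0=C(1+\|h\|_{B^1})/\varepsilon$ suffices.

For $\sigma_x$, conjugate a rotation about $\sigma_z$ by the constant $R(\pi/4)$. ∎

**Lemma 2.3.** *Let $M:\mathbb R^2/\mathbb Z^2\to\mathrm{SU}(2)$ be smooth. For all $\alpha,\beta\in\mathbb R$ and $0<\varepsilon\le1$, a control with $u=\pm1$ reaches $M(\alpha\omega,\beta\omega)$ within $\varepsilon$, with area at most $C_M$ and duration at most $C_M(1+|\alpha|+|\beta|)\varepsilon^{-2}$.*

*Proof.* By Sard's theorem, $M$ omits a point of $\mathrm{SU}(2)\cong S^3$. It is therefore smoothly homotopic to $\mathbb I$. Subdividing the homotopy writes $M$ as a finite product of smooth maps with values close to $\mathbb I$. There the map

$$
(t_1,t_2,t_3)\mapsto e^{-it_1\sigma_x}e^{-it_2\sigma_y}e^{-it_3\sigma_z}
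$$

has a smooth local inverse. Thus $M$ is a finite product of rotations about coordinate axes, with smooth periodic real angles $H_j$.

The Fourier series of $H_j$ shows that $H_j(\alpha\omega,\beta\omega)$ has $B$-norm at most $C_M$ and $B^1$-norm at most $C_M(1+|\alpha|+|\beta|)$. Apply Lemma 2.2. ∎

### 2.2 Control design

The area in Lemma 2.3 does not depend on $\alpha$ or $\beta$. We therefore factor a quadratic phase into a few periodic maps evaluated at different frequencies.

Fix a smooth $\rho\ge0$ supported in $[-3/4,3/4]$ with $\sum_k\rho(x-k)^2=1$. Define

$$
\xi_\nu(x,y)=\sum_{k\equiv\nu\ (\mathrm{mod}\ 2)}\rho(2x-k)e(ky),\qquad
\Theta=\begin{pmatrix}\xi_0&-\bar\xi_1\\ \xi_1&\bar\xi_0\end{pmatrix}.
$$

Each sum has at most one nonzero term, so $\Theta$ takes values in $\mathrm{SU}(2)$. With $D(t)=\exp(2\pi it\sigma_z)$, put

$$
M_0(x)=D(x^2)\Theta(x,x)^{-1},\qquad M(x,y)=\Theta(2x,y)\Theta(x,2y)^{-1}.
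$$

The control in the following theorem applies Lemma 2.3 once to $M_0$ and $\frac12\log_2\lambda+O(1)$ times to $M$.

**Theorem 2.4 (Main result).** *Let $\lambda\ge3$.*

(i) *If $f$ is a polynomial of degree two and $0<\varepsilon\le1$, a control with $u=\pm1$ reaches $R(\lambda f)$ within $\varepsilon$ and satisfies*

$$
\int_0^T|v|\le C\log\lambda,\qquad T\le C\lambda\varepsilon^{-2}.
$$

(ii) *If $f\in C^2(I)$ is not affine, every control that reaches $R(\lambda f)$ within $1/2$ satisfies*

$$
\int_0^T|v|\ge\frac{\log\lambda}{2b}-C,\qquad T\ge c\lambda-C.
$$

**Remark 2.5.** For quadratic profiles, one control thus has the optimal order in $\lambda$ for both area and duration. Affine profiles have bounded area: apply Lemma 2.3 to $x\mapsto R(2\pi x)$ and reduce the constant term modulo $2\pi$. Hence no growth rate strictly between bounded and logarithmic occurs for $C^2$ profiles.

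The construction rests on an exact identity.

**Lemma 2.6.** *The maps $M_0$ and $M$ are smooth and $1$-periodic in each variable. For $m\ge1$ and $|x|\le2^{m-3}$,*

$$
D(x^2)=M_0(x)\,M(x/2,x)\,M(x/4,2x)\cdots M(2^{-m}x,2^{m-1}x). \tag{4}
$$

*Proof.* The definition gives

$$
\Theta(x,y+1)=\Theta(x,y),\qquad \Theta(x+1,y)=\Theta(x,y)D(2y).
$$

Under $x\mapsto x+1$, both $\Theta(2x,y)$ and $\Theta(x,2y)$ acquire the right factor $D(4y)$. Both $D(x^2)$ and $\Theta(x,x)$ acquire the right factor $D(2x)$. This proves periodicity.

The right side of (4) telescopes to $D(x^2)\Theta(2^{-m}x,2^mx)^{-1}$. Finally, $\Theta(x',y)=\mathbb I$ whenever $|x'|\le1/8$, because only $k=0$ contributes. ∎

*Proof of Theorem 2.4.* (i) Write $f=c_2\omega^2+c_1\omega+c_0$ and $\alpha=(\lambda|c_2|/2\pi)^{1/2}$. For one of the matrices $U=\exp(\pm i\pi\sigma_x/4)$,

$$
R(\lambda f)=R(\lambda c_0)\,R(\lambda c_1\omega)\,U D(\alpha^2\omega^2)U^{-1}.
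$$

Use (4) with $x=\alpha\omega$ and the least $m\ge1$ such that $2^{m-3}\ge\alpha b$. Then $2^m\le C\sqrt\lambda$.

Implement the $j$-th copy of $M$ within $\varepsilon2^{(j-m)/4}/20$. These errors sum to less than $\varepsilon/2$. By Lemma 2.3, this copy has area at most $C$ and duration at most

$$
C2^j\sqrt\lambda\;\varepsilon^{-2}2^{(m-j)/2}\le C\lambda\varepsilon^{-2}2^{(j-m)/2}.
$$

Each of the five other factors can be implemented within $\varepsilon/10$, with area $C$ and duration $C\lambda\varepsilon^{-2}$, after reducing $\lambda c_0$ modulo $2\pi$. Summation proves (i).

(ii) Let $L$ be the area and $\zeta$ a unit vector with $\sigma_y\zeta=\zeta$. Expand (2) in its Dyson series. Since $\sigma_x$ and $\sigma_y$ anticommute, each matrix product in the $k$-th term for $X$ has the form $e^{i\omega\tau\sigma_x}\sigma_y^k$, where $\tau=\tau(t_1,\dots,t_k)$ is real and independent of $\omega$. Therefore

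$$
\langle\zeta,X(\omega,T)\zeta\rangle
=\sum_{k\ge0}(-i\omega)^k\int_{0<t_1<\dots<t_k<T}v(t_1)\cdots v(t_k)\cos(\omega\tau)\,dt.
$$

Choose an interval $I'\subset I$ on which $|f''|\ge\kappa>0$. Van der Corput's lemma [19, Ch. VIII] bounds $|\int_{I'}e^{i\Phi}g|$ by $C(\min|\Phi''|)^{-1/2}(\|g\|_\infty+\|g'\|_1)$. Apply it with $\Phi=\lambda f\pm\tau\omega$ and $g=\omega^k$. Since $\langle\zeta,R(\lambda f)\zeta\rangle=e^{-i\lambda f}$, we obtain

$$
\frac{|I'|}{2}\le\Bigl|\int_{I'}e^{i\lambda f}\langle\zeta,X\zeta\rangle\,d\omega\Bigr|
\le\frac C{\sqrt\lambda}\sum_{k\ge0}\frac{(bL)^k}{k!}=\frac{Ce^{bL}}{\sqrt\lambda}.
$$

This is the area bound.

As $\omega$ crosses $I$, the target alternates between $\mathbb I$ and $-\mathbb I$ at least $\lambda(\max f-\min f)/\pi-2$ times. During each alternation $X(\omega,T)$ moves by at least $1$. Duhamel's formula gives $\|\partial_\omega X\|\le\sqrt2\,T$, and the duration bound follows. ∎

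### 2.3 Polynomial and analytic profiles

For higher degrees we replace (4) by an arithmetic decomposition.

**Theorem 2.7.** *Let $\lambda\ge3$.*

(i) *If $f$ is a polynomial, then $\mathcal A(\lambda f)\le C^{\log^*\lambda}\log\lambda$.*

(ii) *If $\gamma\ge1$ and $\|f^{(k)}\|_{L^\infty(I)}\le C_f^{k+1}(k!)^\gamma$ for all $k\ge0$, then $\mathcal A(\lambda f)\le C(\log\lambda)^{3(\gamma+1)/2}$. Analytic profiles correspond to $\gamma=1$.*

We work with an auxiliary cost. For $E\subset\mathbb R$ and $\phi:E\to\mathbb R$, let $\ell_E(\phi)$ be the infimum of $\sum_j(1+\|h_j\|_B)$ over finite factorizations

$$
R(\phi)=\prod_j\exp(-ih_j\sigma_{(j)})\quad\text{on }E,
$$

with real $h_j\in B$ and $\sigma_{(j)}\in\{\sigma_x,\sigma_y,\sigma_z\}$. This cost is subadditive in $\phi$, monotone in $E$, and invariant under affine changes of variable. It depends only on $\phi$ modulo $2\pi$. Permuting the axes cyclically shows that $\exp(-i\phi\sigma_z)$ has the same cost. Lemma 2.2 gives

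$$
\mathcal A(\phi)\le C\ell_I(\phi). \tag{5}
$$

Put $J=[-1/3,1/3]$, $G_0=\mathbb Z+J$ and $G_1=G_0+1/2$. Fix a real $\psi_0\in C_c^\infty((-1/2,1/2))$ equal to $1$ on $J$. The next lemma uses commutators as switches, an idea from Barrington's theorem and its one-qubit version [12, 13].

**Lemma 2.8.** *The following hold with an absolute constant $C$.*

(i) $\ell_E(\phi)\le2\ell_{E\cap G_0}(\phi/2)+2\ell_{E\cap G_1}(\phi/2)+C$.

(ii) *If $S\subset\mathbb Z$ and $\phi$ is constant on each $k+J$, $k\in S$, then $\ell_{S+J}(\phi)\le C\ell_S(\phi)$.*

(iii) *If $E+1=E$ and $R(\phi/2)$ is $1$-periodic on $E$, then*

$$
\ell_E(\phi)\le C\bigl(1+\ell_{E\cap J}(\phi/2)+\ell_{E\cap(J+1/2)}(\phi/2)\bigr).
$$

(iv) *Let $S\subset\mathbb Z$ and $\eta:S\to\{\pm1\}$. Suppose $\phi$ vanishes on $E\setminus(S+J)$, and let $\eta\phi$ be obtained by multiplying it by $\eta(k)$ on $k+J$. Then*

$$
\ell_E(\eta\phi)\le\ell_E(\phi)+C\ell_S\bigl(\tfrac\pi4(1-\eta)\bigr).
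$$

*Proof.* Let $F=\exp(-i\pi\sigma_z/2)$, so that $FR(\phi)F^{-1}=R(-\phi)$.

(i) Let $Z_\nu$ be a product of the allowed form that equals $R(\phi/2)$ on $E\cap G_\nu$. It is defined on all of $\mathbb R$. Choose a fixed rotation $W$ about $\sigma_z$, with smooth periodic angle, such that $W=F$ off $G_1$ and $W=\mathbb I$ off $G_0$. Consider

$$
Z_0WZ_0^{-1}Z_1W^{-1}FZ_1^{-1}F^{-1}.
$$

On $E\setminus G_1$ this equals $Z_0FZ_0^{-1}F^{-1}$. On $E\setminus G_0$ it equals $Z_1FZ_1^{-1}F^{-1}$. On $E\cap G_0\cap G_1$ we have $Z_0=Z_1$, and it equals both. Thus it is $R(\phi)$ throughout $E$.

(ii) In a factorization on $S$, replace each $h_j$ by $\sum_kh_j(k)\psi_0(x-k)$ and use Lemma 2.1(iii).

(iii) In a factorization of $R(\phi/2)$ on $E\cap J$, replace each $h_j$ by $\sum_k(h_j\psi_0)(x-k)$. This gives a factorization on $E\cap G_0$ of comparable cost. Treat $G_1$ by translation and apply (i).

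(iv) By (ii), a product of cost at most $C\ell_S(\frac\pi4(1-\eta))$ equals $\mathbb I$ on $k+J$ when $\eta(k)=1$ and $F$ when $\eta(k)=-1$. Conjugate $R(\phi)$ by it. ∎

For integers $d\ge1$ and $N\ge3$, define

$$
\Lambda_d(N)=1+\sup_{\deg P\le d}\ell_{\{0,\dots,N-1\}}(P),
$$

with no restriction on the real coefficients of $P$. The following Chinese remainder recursion is analogous to one used for multiplication in finite fields [14].

**Lemma 2.9.** *There are an absolute constant $C$ and constants $C_d$ such that*

$$
\Lambda_d(N)\le C(d\log N)^{3/2},\qquad \Lambda_d(N)\le C_d^{\log^*N}\log N.
$$

*Proof.* Reduction modulo $2\pi$ and Lemma 2.1(ii) give $\Lambda_d(N)\le C\sqrt N$.

Let $y=\lceil C_0d\log N\rceil$ and let $Q$ be the product of the primes $p\le y$. By Chebyshev's estimates there are at most $Cy/\log y$ such primes, and $Q\ge N^{2d+1}$ for a sufficiently large absolute $C_0$.

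Round the coefficients of $P$ to write

$$
P=4\pi P_0/Q+P_1,\qquad P_0\in\mathbb Z[x],\quad\deg P_0\le d.
$$

On $\{0,\dots,N-1\}$ we have $|P_1|\le2\pi(d+1)N^d/Q\le2\pi/N$. Hence $P_1$ has bounded cost by Lemma 2.1(ii).

By Bézout's identity, $1/Q=\sum_{p\le y}a_p/p$ with integers $a_p$. Put $\phi_p=4\pi a_pP_0/p$. The map $R(\phi_p/2)$ is $p$-periodic on $\mathbb Z$. Apply Lemma 2.8(iii) in the variable $k/p$. Each of the two sets on its right side corresponds to at most $p$ consecutive integers. Thus $\ell_{\mathbb Z}(\phi_p)\le C\Lambda_d(y)$, and

$$
\Lambda_d(N)\le C\frac y{\log y}\Lambda_d(y).
$$

Inserting $\Lambda_d(y)\le C\sqrt y$ proves the first estimate. We also obtain

$$
\frac{\Lambda_d(N)}{\log N}\le Cd\,\frac{\Lambda_d(y)}{\log y}.
$$

Above a threshold depending on $d$, two applications of $N\mapsto y$ give a number at most $\log N$. The threshold is therefore reached in at most $2\log^*N$ applications, which proves the second estimate. ∎

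**Lemma 2.10.** *Let $A\ge2$. Suppose $\phi$ is $A$-Lipschitz on $[0,1]$ and lies uniformly within $1/A$ of a polynomial of degree at most $d$. Then $\ell_{[0,1]}(\phi)\le C\Lambda_d(\lceil A^2\rceil+1)$.*

*Proof.* Dilate the interval to $[0,n]$, where $n=\lceil A^2\rceil$, and extend $\phi$ constantly beyond each endpoint. It is now $1/A$-Lipschitz.

On $S=\{0,\dots,n\}$ the polynomial approximation error has bounded $\ell^2$ norm. By Lemmas 2.1(ii) and 2.8(ii), the step function equal to $\phi(k)/2$ on $k+J$ has cost at most $C\Lambda_d(n+1)$ on $S+J$. On that set it differs from $\phi/2$ by

$$
h(x)=\frac12\sum_{k\in S}\psi_0(x-k)\bigl(\phi(x)-\phi(k)\bigr).
$$

This function is supported in an interval of length $n+1$ and satisfies $|h|+|h'|\le C/A$. Hence $\|h\|_B\le C$ by Lemma 2.1(i).

This handles $[0,n]\cap G_0$. The centers $1/2,\dots,n-1/2$ handle $[0,n]\cap G_1$ in the same way. Apply Lemma 2.8(i). ∎

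*Proof of Theorem 2.7.* Rescale $I$ to $[0,1]$ and take $A=C\lambda$. For polynomial $f$, Lemmas 2.9 and 2.10 and (5) give (i).

Jackson's theorem [20] states that, for $1\le k\le d/2$, the uniform distance from $f\in C^k$ to the polynomials of degree at most $d$ is at most $(C/d)^k\|f^{(k)}\|_\infty$. Under the assumption in (ii), take $k=\lceil C_1\log\lambda\rceil$ and $d=\lceil C_2k^\gamma\rceil$ with $C_1,C_2$ large. The distance is then at most $1/(A\lambda)$. Lemma 2.10, the first estimate of Lemma 2.9 and (5) give (ii). ∎

For a fixed $g\in C^q$ on a compact interval $E$, with $q\ge1$ an integer, the same argument with $d=O(A^{2/q})$ gives

$$
\ell_E(Ag)\le CA^{4/q}\qquad(A\ge1). \tag{6}
$$

### 2.4 Profiles of finite smoothness

We now determine the worst-case order in $C^s(I)$, understood as the Hölder class when $s$ is not an integer.

**Theorem 2.11.** *Let $s>1/2$. For all sufficiently large $\lambda$,*

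$$
c\sqrt{\frac{\lambda^{1/s}}{\log\lambda}}
\le\sup_{\|f\|_{C^s}\le1}\mathcal A_{1/2}(\lambda f)
\le\sup_{\|f\|_{C^s}\le1}\mathcal A(\lambda f)
\le C\sqrt{\frac{\lambda^{1/s}}{\log\lambda}}.
$$

*If $s$ is not an integer, a single $f$ satisfies the lower bound for all sufficiently large $\lambda$.*

The power of $\lambda$ comes from applying (6) at coarse scales. To gain the logarithm, we group terms by short sign patterns, following Lupanov [15], and use the iterated truncation of Lyubarskii and Vershynin [16].

**Lemma 2.12.** *Fix an integer $q\ge2$ and a real $\psi\in C^q(\mathbb R)$ supported in $J$. Let $n\ge3$, $E=[-1/2,n-1/2]$ and $g(x)=\sum_{k=0}^{n-1}c_k\psi(x-k)$, with real $|c_k|\le A$. Then:*

(i) *$g$ agrees on $E$ with a real function of $B$-norm at most $CA\sqrt n$;*

(ii) $\ell_E(g)\le C\bigl(A\sqrt{n/\log n}+n^{2/5}\bigr)$;

(iii) *if $A\ge1$, then* $\ell_E(g)\le C\bigl(\sqrt{n/\log n}\,\log(2A)+A^{4/q}\bigr)$.

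*Proof.* Part (i) follows from Lemma 2.1(ii) and (iii). It also proves (ii) for bounded $n$.

(ii) For large $n$, put

$$
r=\lfloor\tfrac18\log_2n\rfloor,\qquad p_1=\lceil\sqrt{n/r}\rceil,\qquad p_2=p_1+1,\qquad p=p_1p_2.
$$

Then $n\le rp\le Cn$. Pad $(c_k)$ with zeros to length $rp$ and extend it periodically.

Let $G$ be a real function on $\mathbb Z/p\mathbb Z$ with root mean square at most $\delta$, and normalize Fourier coefficients by $1/p$. Choose independent uniformly random sign sequences $\eta',\eta''$ of periods $p_1,p_2$. As these periods are coprime, each Fourier coefficient of $\eta'\eta''G$ is a bilinear form in the signs, whose coefficients have squared moduli summing to at most $\delta^2/p$. Two applications of Khintchine's inequality $\mathbb E|\sum a_k\eta_k|^4\le3(\sum|a_k|^2)^2$, together with Minkowski's inequality, give

$$
\mathbb E\sum_t|\widehat{\eta'\eta''G}(t)|^4\le9\delta^4/p.
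$$

Fix signs for which the sum obeys this bound. The coefficients of modulus greater than $6\delta/\sqrt p$ then have squared moduli summing to at most $\delta^2/4$. Thus $G=\eta'\eta''H+G'$, where $H,G'$ are real, $|\hat H|\le6\delta/\sqrt p$, and $G'$ has root mean square at most $\delta/2$.

Repeat this step $r$ times, separately for each sequence $m\mapsto c_{rm+j}$, $0\le j<r$. Interleaving the results gives

$$
c_k=c_k'+\sum_{\nu=0}^{r-1}\eta'_\nu(k)\eta''_\nu(k)\,
\operatorname{Re}\sum_{t=0}^{p-1}z_{\nu t}(k)\,e\Bigl(\frac{tk}{rp}\Bigr).
$$

Here the signs have periods $rp_1$ and $rp_2$, and $z_{\nu t}$ is $r$-periodic with modulus at most $6A2^{-\nu}/\sqrt p$. The remainder $c'$ has $\ell^2$ norm at most $A2^{-r}\sqrt{rp}\le A\sqrt p$ over a period.

The real and imaginary parts of $z_{\nu t}$ are each $6A2^{-\nu}/\sqrt p$ times a convex combination of the $2^r$ sign sequences of period $r$. Collect the terms with the same $\nu$ and the same sign sequence. This expresses $(c_k)$ as a sum of at most $r2^r+1$ sequences $\eta(k)h(k)$. The real functions $h$ have total $B$-norm at most $25A\sqrt p$, and each $\eta$ is a product of at most three sign sequences of period at most $rp_2$.

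Lemmas 2.1(ii), 2.1(iii) and 2.8(iv) now yield

$$
\ell_E(g)\le CA\sqrt p+Cr2^r\sqrt{rp_2}
\le CA\sqrt{n/\log n}+Cn^{3/8}(\log n)^{5/4}.
$$

This proves (ii).

(iii) Let $m=\lceil\log_2A\rceil$. Write

$$
c_k=\sum_{\nu=0}^{m-1}2^\nu\eta_\nu(k)+c_k',\qquad \eta_\nu(k)=\pm1,\quad|c_k'|\le1.
$$

By (6) and Lemma 2.8(iii), the periodic function $2^\nu\sum_{k\in\mathbb Z}\psi(x-k)$ has cost at most $C2^{4\nu/q}$ on $\mathbb R$.

Apply (ii) to a fixed bump equal to $1$ at zero, and restrict to the integers. This gives $\ell_{\{0,\dots,n-1\}}(\frac\pi4(1-\eta_\nu))\le C\sqrt{n/\log n}$. Insert the signs by Lemma 2.8(iv), sum over $\nu$, and treat $c'$ by (ii). ∎

For the lower bound we count the endpoints of small area. The argument is Maurey's sampling method [17], in the product form used for randomized Hamiltonian simulation [18].

**Lemma 2.13.** *Let $L\ge1$, let $n$ be a positive integer, and suppose $\Omega=I\cap n^{-1}\mathbb Z$ is nonempty. There is a set $\mathcal N$ of maps $\Omega\to\mathrm{SU}(2)$, with $\log|\mathcal N|\le CL^2\log(2nL)$, such that the endpoint of every control of area at most $L$ is within $1/4$ of $\mathcal N$ in root mean square on $\Omega$.*

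*Proof.* Appending a pulse and its inverse, with $u=0$, we may assume that the area equals $L$. Divide time into $m=\lceil128b^2L^2\rceil$ intervals of area $\delta=L/m$. Independently choose $t_j$ in the $j$-th interval with density $|v|/\delta$, and put

$$
V_j=\exp\bigl(-i\omega\delta\operatorname{sgn}(v(t_j))K(\omega\theta(t_j))\bigr),\qquad
V=e^{-i\omega\theta(T)\sigma_x}V_m\cdots V_1.
$$

By (3), $\mathbb EV_j$ is within $b^2\delta^2$ of the propagator of (2) over that interval. Independence gives $\|\mathbb EV-X\|\le b^2L^2/m$.

On $\mathrm{SU}(2)$ we have $\|V-X\|^2=2-\operatorname{tr}(X^*V)$. Consequently $\mathbb E\|V-X\|^2\le2b^2L^2/m\le1/64$. Some realization is therefore within $1/8$ of $X$ in root mean square.

On $\Omega$, the $m+1$ values of $\theta$ matter only modulo $2\pi n$. Rounding them to a grid of spacing $1/(16b(m+1))$ changes $V$ by at most $1/8$. At most $2^m(Cnm)^{m+1}$ maps result. ∎

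*Proof of Theorem 2.11.* **Upper bound.** Extend $f$ to a compactly supported function of comparable $C^s$ norm. Fix an integer $q\ge16s$. There is an orthonormal wavelet basis with real, compactly supported $C^q$ generators, whose wavelet has vanishing moments through order $q$ [21]. By Taylor's formula, the coefficient of the wavelet evaluated at $2^j\omega-k$ is $O(2^{-js})$. The expansion thus converges uniformly. We include the scaling functions in level $j=0$.

Split each level according to $k$ modulo a fixed large integer. After affine changes of variable, level $j$ of $\lambda f$ on $I$ is a sum of a bounded number of functions covered by Lemma 2.12. Each has $C2^j$ terms and coefficients bounded by

$$
A_j=C(n/2^j)^s,\qquad n=\lambda^{1/s}.
$$

For $2^j\le n$, part (iii) gives total cost at most

$$
C\sum_{2^j\le n}\Bigl(\sqrt{\frac{2^j}{j+1}}\Bigl(1+\log\frac n{2^j}\Bigr)+\Bigl(\frac n{2^j}\Bigr)^{1/4}\Bigr)
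\le C\sqrt{\frac n{\log n}}.
$$

For $n<2^j\le n^{11/10}$, part (ii) and $s>1/2$ give total cost at most $C\sqrt{n/\log n}+Cn^{11/25}$.

By part (i), the remaining levels sum on $I$ to a single function of $B$-norm at most

$$
C\sum_{2^j>n^{11/10}}n^s2^{j(1/2-s)}\le Cn^{1/2-(s-1/2)/10}.
$$

Adding these estimates and using (5) proves the upper bound.

**Lower bound.** Let $z_{jk}$ be independent and uniform on $[-\pi,\pi]$, and put

$$
f_j(\omega)=2^{-js}\sum_kz_{jk}\psi_0(2^j\omega-k),\qquad f=\sum_{j\ge0}f_j.
$$

The bounds $\|f_j^{(r)}\|_\infty\le C_r2^{j(r-s)}$ give $\|f_j\|_{C^s}\le C$. When $s$ is not an integer they also give $\|f\|_{C^s}\le C$, by splitting each increment at the level where $2^{-j}$ is comparable to its step.

Take $n=2^j$ and $L=c_0\sqrt{n/\log n}$ in Lemma 2.13, with $j$ large. Let $g$ be $f_j$ or $f$. Fix $\lambda\in[2^{js},2^{(j+1)s}]$ and $V\in\mathcal N$. Conditionally on the levels other than $j$, the variables

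$$
\tfrac12\operatorname{tr}\bigl(V(\omega)^*R(\lambda g(\omega))\bigr),\qquad\omega\in\Omega,
$$

are independent and lie in $[-1,1]$. Their means are at most $|\sin\pi\beta|/(\pi\beta)\le1/\pi$, where $\beta=\lambda2^{-js}\ge1$. If $R(\lambda g)$ is within $1$ of $V$ in root mean square, their average is at least $1/2$. By Hoeffding's inequality this has probability at most $e^{-|\Omega|/72}$.

Take a union bound over $\mathcal N$ and over a grid of $O(2^{js})$ values of $\lambda$, fine enough that rounding $\lambda$ changes $R(\lambda g)$ by at most $1/4$. We have $|\Omega|\ge cn$ and $\log|\mathcal N|\le Cc_0^2n$. For small $c_0$ and large $j$, the total probability is at most $e^{-c'n}$.

A control of area at most $L$ and error at most $1/2$ would force one of these events, since $1/2+1/4+1/4=1$. By Borel–Cantelli, almost surely $\mathcal A_{1/2}(\lambda g)\ge L$ for all large $j$ and all $\lambda\in[2^{js},2^{(j+1)s}]$.

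Use $g=f_j$ for the supremum, and $g=f$ for the final assertion. Normalizing the $C^s$ norm changes $\lambda$ only by a constant factor. ∎

## 3. EXAMPLES

The examples below are consequences of the theorems. No simulations are reported, and the constants have not been optimized.

First consider $\exp(2\pi i\,4^r\omega^2\sigma_z)$ on $[0.5,1]$, with $r$ a positive integer. Identity (4), with $x=2^r\omega$ and $m=r+3$, expresses it as $r+4$ factors of bounded area. Quadrupling the phase adds one factor. For $r=10$ the phase at $\omega=1$ exceeds a million turns, and fourteen factors suffice.

Next consider the profiles of [1], multiplied by $\lambda$. The constant profile has bounded area by Remark 2.5. For the second profile, on $[0.5,1]$, Theorems 2.4 and 2.7 give

$$
\tfrac12\log\lambda-C\le\mathcal A\Bigl(\frac{\lambda\pi}{6\omega}\Bigr)\le C\log^3\lambda.
$$

Cutoffs built from $e^{-1/x}$, as in [1], satisfy the assumption of Theorem 2.7(ii) with $\gamma=2$. If the target includes their transition regions, so that $I=[0.4,1.1]$, area $O((\log\lambda)^{9/2})$ still suffices.

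## 4. CONCLUSION

The linear transverse area of the design in [1] can be reduced to $\lambda^{o(1)}$ for every smooth profile, by concatenating pulses of the same kind about different axes. The exact order is $\log\lambda$ for quadratic profiles, where the optimal order of duration at fixed accuracy is attained simultaneously. On the unit ball of $C^s$, $s>1/2$, the exact worst-case order is $(\lambda^{1/s}/\log\lambda)^{1/2}$.

We have not determined whether the factor $C^{\log^*\lambda}$ is needed for cubic profiles, or the best power of $\log\lambda$ for analytic ones. Beyond degree two, we prove no upper bound on the duration.

## References

[1] R. Liang and G. Cheng, An approach to control design for two-level quantum ensemble systems, arXiv:2506.19740.

[2] J.-S. Li and N. Khaneja, Control of inhomogeneous quantum ensembles, *Phys. Rev. A* 73 (2006), 030302.

[3] B. Pryor and N. Khaneja, Fourier decompositions and pulse sequence design algorithms for nuclear magnetic resonance in inhomogeneous fields, *J. Chem. Phys.* 125 (2006), 194111.

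[4] N. Khaneja, R. Brockett and S. J. Glaser, Time optimal control in spin systems, *Phys. Rev. A* 63 (2001), 032308.

[5] D. L. Goodwin, M. R. M. Koos and B. Luy, Second order phase dispersion by optimised rotation pulses, arXiv:1904.09452.

[6] R. Robin, N. Augier, U. Boscain and M. Sigalotti, Ensemble qubit controllability with a single control via adiabatic and rotating wave approximations, arXiv:2003.05831.

[7] Y. Dong, L. Lin, H. Ni and J. Wang, Infinite quantum signal processing, arXiv:2209.10162.

[8] M. Alexis, G. Mnatsakanyan and C. Thiele, Quantum signal processing and nonlinear Fourier analysis, arXiv:2310.12683.

[9] J.-P. Kahane, *Séries de Fourier absolument convergentes*, Springer, 1970.

[10] W. Rudin, Some theorems on Fourier coefficients, *Proc. Amer. Math. Soc.* 10 (1959), 855–859.

[11] B. Green, T. Tao and T. Ziegler, An inverse theorem for the Gowers $U^{s+1}[N]$-norm, *Ann. of Math.* 176 (2012), 1231–1372.

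[12] D. A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$, *J. Comput. System Sci.* 38 (1989), 150–164.

[13] F. Ablayev, C. Moore and C. Pollett, Quantum and stochastic branching programs of bounded width, arXiv:quant-ph/0201139.

[14] A. Lempel, G. Seroussi and S. Winograd, On the complexity of multiplication in finite fields, *Theoret. Comput. Sci.* 22 (1983), 285–296.

[15] O. B. Lupanov, A method of circuit synthesis, *Izv. VUZ Radiofizika* 1 (1958), 120–140.

[16] Yu. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, *IEEE Trans. Inform. Theory* 56 (2010), 3491–3501.

[17] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'analyse fonctionnelle*, École Polytechnique, 1980–1981.

[18] E. Campbell, Random compiler for fast Hamiltonian simulation, *Phys. Rev. Lett.* 123 (2019), 070503.

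[19] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[20] E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, 1966.

[21] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, 1992.
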